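\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,url}
\usepackage[authoryear]{natbib}
\let\epsilon\varepsilon
\let\phi\varphi
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\I{\mathbb I}
\def\Z{\mathcal Z}
\def\C{\mathcal C}
\def\U{\mathcal U}
\def\Erg{\mathcal E}
\def\x{{\boldsymbol x}}
\def\y{{\boldsymbol y}}
\def\db{\bar d}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}

\title{Estimating the number of change-points in highly dependent time-series
under adversarial corruption, up to the exact breakdown point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence is made of segments, each generated by one of $r$ unknown stationary
ergodic process distributions. Khaleghi and Ryabko showed that its change-points
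can be counted and located consistently, given $r$ and a lower bound $\lambda$
on the relative lengths of the segments. This result is extended to sequences in
which an adversary has rewritten a fraction $\epsilon$ of the observations. An
algorithm is given that asymptotically finds the number of change-points
whenever $\epsilon$ is below the level at which this number ceases to be
identifiable. That level is always at least $\lambda\delta/2$, where $\delta$ is
the least Ornstein distance between the distributions, and for
$\epsilon<\lambda\delta/2$ the total location error is asymptotically at most
$2\epsilon/\delta$. It is shown that neither the threshold nor the constant in
the error bound can be improved, and that the algorithm must be told~$\epsilon$.
\end{abstract}

\section{Introduction}
Dividing a long record into homogeneous parts is a basic task in the analysis of
speech, text, genomic and financial data. A sequence $\x:=X_1,\dots,X_n$
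consists of $\kappa+1$ consecutive segments. Each segment comes from one of $r$
unknown process distributions, and neighboring segments come from different
ones. The boundaries are the {\em change-points}. Both their number $\kappa$ and
their positions are to be found.

We assume of the distributions only that they are stationary ergodic. Without
side information $\kappa$ then has no consistent estimator \citep{R10}.
\citet{KR13} showed that two parameters are enough: the number $r$, and a number
$\lambda>0$ such that every segment has relative length at least $\lambda$.
Given these, their algorithm CluBChaPo almost surely returns $\kappa$ for all
large $n$ and locates the changes up to $o(n)$.

This theorem allows any dependence, but it requires the whole record to follow
the model. Real records contain outliers, gradual transitions and short
intrusions from other sources. In fraud detection they may also have been edited
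in order to hide a change. We therefore let an adversary inspect $\x$ and
replace any $\epsilon n$ of its terms by arbitrary values. The result need not
be piecewise stationary, and its frequencies need not converge. We determine how
large $\epsilon$ may be if the change-points of $\x$ are still to be counted.

\textbf{Main Results.}
Let $\delta>0$ be the least Ornstein distance $\db$ between two of the $r$
distributions. We give an algorithm with inputs $r,\lambda,\epsilon$ such that,
whenever $\epsilon<\lambda\delta/2$, with probability one
\begin{equation}\label{eq:intro}
\hat\kappa=\kappa\ \text{ for all large }n,\qquad
\limsup_{n\to\infty}\sum_{k=1}^{\kappa}|\hat\theta_k-\theta_k|
\le\frac{2\epsilon}{\delta}.
\end{equation}
Here $\theta_k$ is the relative position of the $k$th change. The algorithm does
not know $\delta$. The case $\epsilon=0$ is the guarantee of \citet{KR13}, with
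the same side information. Even when run with $\epsilon=0$, our algorithm counts
correctly under a positive fraction of corruption, which depends on the model.

The guarantee is optimal in three respects. First, each model has a
{\em breakdown point} $\epsilon^*\ge\lambda\delta/2$, above which the adversary
can make it indistinguishable from a model with a different number of changes.
The algorithm counts correctly for every $\epsilon<\epsilon^*$. If the segments
have relative length at least $3\lambda$ then $\epsilon^*=\lambda\delta/2$, and
knowing the distributions would not raise this threshold. Second, no estimator
satisfies \eqref{eq:intro} with a universal constant smaller than $2$. Third, the
input $\epsilon$ is needed: every estimator that is consistent on all
uncorrupted data can be defeated by an arbitrarily small fraction of corruption,
on a model with $\lambda=1/4$ and $\delta\ge1/3$.

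The main obstacle is that the threshold is governed by $\db$, which cannot be
estimated consistently for stationary ergodic processes \citep{OW90}. Earlier
algorithms in this framework use the distributional distance. That distance can
be estimated, but it may be arbitrarily small while $\db=1/2$ (Remark~1). Our
algorithm eliminates candidate segmentations by a clustering criterion at finer
and finer resolutions. It does so in such a way that it never has to decide
which resolutions can be trusted.

\textbf{Related Work.}
For stationary ergodic data, a single change-point was treated by \citet{RR10}
and a known number of them by \citet{KR16}. For unknown $\kappa$, \citet{KR12}
produce a ranked list of candidates, which \citet{KR13} prune by clustering. The
latter is the closest work to ours; \citet{R19} surveys the area.
\citet{KR16} also observe that arbitrary stretches of length $o(n)$ do not
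affect their estimator. We know of no earlier guarantee in this framework for a
positive fraction of corrupted data.

Robust change-point estimation has been studied in narrower models.
\citet{FR19} use bounded losses against outliers. \citet{LY21} find, up to
constants, the detection boundary for changes in the mean of independent
observations under time-varying Huber contamination; see also \citet{BFL22}. Li
and Yu point out that an adversary who can cluster the outliers, as ours can,
forces a location error of order $\epsilon n$. Lower confidence bounds on
$\kappa$ from corrupted exchangeable segments are studied in \citet{Conf26}.

Several of our tools are borrowed. That minimum-distance fitting is robust, and
that a midpoint of two models gives a lower bound, are standard ideas
\citep{DL88}. The approximation of $\db$ by transport distances between blocks
goes back to \citet{O73} and \citet{GNS75}. \citet{OMN21} turn it into an
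estimator, with a block length that depends on the unknown processes.
Lemma~\ref{lem:bary} combines this block construction with the known equivalence
between barycenters and multi-marginal transport \citep{CE10,AC11}. Misleading
an estimator at infinitely many sample sizes is the strategy of \citet{R10}; we
carry it out by a category argument.

\textbf{Organization.}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:form} states the
problem. Section~\ref{sec:main} contains the algorithm, the theorems and an
informal explanation. The guarantee is proved in Section~\ref{sec:proof} and the
lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:disc} lists what
remains open.

\section{Preliminaries}\label{sec:pre}
We write $X_{a..b}$ for $X_a,\dots,X_b$. A process distribution is a Borel
probability measure on $\R^\N$, and $\Erg$ is the set of the stationary ergodic
ones. A {\em joining} of stationary distributions $\rho_1,\dots,\rho_r$ is a
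stationary distribution on $(\R^r)^\N$ whose $i$th coordinate process has
distribution~$\rho_i$.

\begin{defn}[Ornstein distance]
For stationary $\rho$ and $\sigma$, let $\db(\rho,\sigma)$ be the infimum of
$\P(X_1\ne X_1')$ over all joinings $(X,X')$ of $\rho$ and $\sigma$.
\end{defn}

We use the following standard facts \citep[see][]{G09}. The function $\db$ is a
metric. Almost every ergodic component of a joining of members of $\Erg$ is
again a joining of them. For $\rho,\sigma\in\Erg$ the infimum is attained by an
ergodic joining: the joinings form a weakly compact set, the cost is lower
semicontinuous, and one may pass to an ergodic component.

To {\em mark} a term with $a\in\R$ is to replace it by $a$. Let $\rho^{\eta,a}$
be obtained from $\rho\in\Erg$ by marking each term independently with
probability $\eta$. It is a stationary coding of the product of an ergodic
process and an i.i.d.\ process, so $\rho^{\eta,a}\in\Erg$. Clearly
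\begin{equation}\label{eq:mark}
\db(\rho,\rho^{\eta,a})\le\eta,\quad\text{with equality if }\rho(X_1=a)=0.
\end{equation}

For $h\in\N$ let $A_h$ be the finite partition of $\R$ into the half-open dyadic
intervals of length $2^{-h}$ that make up $[-h,h)$, together with
$\R\setminus[-h,h)$. Let $[x]_h$ be the cell containing $x$. Elements of
$(A_h)^h$ are called {\em words of level $h$}. Let $[\rho]_h$ be the
distribution of the word $([X_1]_h,\dots,[X_h]_h)$ under $\rho$.

\begin{defn}[Transport distance at level $h$]
For probability distributions $p,q$ on the words of level $h$, let
\[
W_h(p,q):=\min\ \E\,\frac1h\sum_{s=1}^h\I\{w_s\ne w'_s\},
\]
where the minimum is over all couplings of $w\sim p$ and $w'\sim q$. A process
distribution $\rho$ used as an argument of $W_h$ stands for $[\rho]_h$.
\end{defn}

This is a metric, bounded by the total variation distance and hence by $1$. A
joining induces a coupling of words, so
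\begin{equation}\label{eq:Wd}
W_h(\rho,\sigma)\le\db(\rho,\sigma).
\end{equation}

\noindent\textbf{Remark 1 (Size of $\db$)}
Let $\rho_\omega$ be the distribution of
$X_t:=\I\{(u+t\omega)\bmod1\le1/2\}$, with $u$ uniform on $[0,1]$. Such
rotations drive the experiments of \citet{KR13}. If $1,\omega,\omega'$ are
rationally independent then, by equidistribution on the torus, any path of
$\rho_\omega$ and any path of $\rho_{\omega'}$ disagree with frequency $1/2$.
Thus $\db(\rho_\omega,\rho_{\omega'})=1/2$. Yet all finite-dimensional marginals
converge as $\omega'\to\omega$, so the distributional distance, a weighted sum
of the differences between these marginals, tends to $0$.

\section{Problem Formulation}\label{sec:form}
Fix $r\ge2$ and $\lambda\in(0,1/r]$; for $r=1$ there are no changes. A
{\em segmentation} is a surjective function $z:(0,1]\to\{1..r\}$ with the
following property. There are points
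$0=\theta_0<\theta_1<\dots<\theta_{\kappa+1}=1$ such that $z$ is constant on
each {\em segment} $(\theta_{k-1},\theta_k]$, takes different values on adjacent
segments, and
\[
\lambda_{\min}:=\min_{k=1..\kappa+1}(\theta_k-\theta_{k-1})\ge\lambda.
\]
The values of $z$ are called {\em labels}. We write $\kappa(z)$ and
$\theta_k(z)$ when necessary, and note that $\kappa+1\le1/\lambda$. Let $\Z$ be
the set of segmentations, and let $|z-z'|$ be the Lebesgue measure of
$\{t:z(t)\ne z'(t)\}$.

A {\em model} is a tuple $M=(z,\rho_1,\dots,\rho_r)$, where $z\in\Z$ and the
$\rho_i\in\Erg$ are distinct. Its separation is
$\delta:=\min_{i\ne j}\db(\rho_i,\rho_j)>0$. A {\em sample} from $M$ is formed
as follows. For $k=1..\kappa+1$ let $S^{(k)}$ be a process with distribution
$\rho_{z(\theta_k)}$. The joint distribution of these processes is arbitrary.
For each $n$, the part
\[
X_{\lfloor n\theta_{k-1}\rfloor+1..\lfloor n\theta_k\rfloor}
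\]
of $\x=X_{1..n}$ is a block of consecutive terms of $S^{(k)}_{1..n}$, taken at a
nonrandom position. This covers both the convention in which each segment starts
its process afresh and the one in which all processes share a time axis.

\begin{defn}[Corruption]
Random sequences $\y=Y_{1..n}\in\R^n$, one for each $n$, form an
{\em $\epsilon$-corruption} of the sample $\x$ if with probability one
\[
\limsup_{n\to\infty}\frac1n\,\#\{t\le n:Y_t\ne X_t\}\le\epsilon.
\]
\end{defn}

The altered positions and values may depend on the sample, the model and the
algorithm. An estimator sees only $\y$ and its input parameters. It returns a
number $\hat\kappa$ and points $\hat\theta_1<\dots<\hat\theta_{\hat\kappa}$.

\begin{defn}[Breakdown point]
For models $M$ and $M'=(z',\rho'_1,\dots,\rho'_r)$ put
\[
D(M,M'):=\int_0^1\db(\rho_{z(t)},\rho'_{z'(t)})\,dt.
\]
The breakdown point of $M$ is
\[
\epsilon^*(M):=\tfrac12\inf\{D(M,M'):\ \kappa(z')\ne\kappa(z)\},
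\]
where $M'$ ranges over the models with the same $r$ and $\lambda$, and
$\inf\varnothing:=\infty$.
\end{defn}

The name is justified by Theorems~\ref{thm:main} and~\ref{thm:sharp}.

\section{Main Results}\label{sec:main}
Fix any positive integers $H_n\to\infty$ with $H_n2^{H_n}\le n$ for $n\ge2$. Let
$\Z_H$ be the finite set of segmentations for which $\theta_k-k\lambda$ is a
multiple of $2^{-H}$ for all $k=1..\kappa$. The spacing constraint says exactly
that $\theta_k-k\lambda$ is nondecreasing in $k=0..\kappa+1$. This is preserved
when the values for $k=1..\kappa$ are rounded down. Hence
\begin{equation}\label{eq:net}
\text{every $z\in\Z$ is within $2^{-H}/\lambda$ of an element of $\Z_H$.}
\end{equation}

At level $h\le H_n$ we divide $(0,1]$ into $2^h$ intervals $(a,b]$ of equal
length. The {\em window} of $(a,b]$ is the index range
$\lfloor na\rfloor+1..\lfloor nb\rfloor$; its length is at least $h$. For
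$t\in(a,b]$ let $\nu_h(t)$ be the empirical distribution of the words
$([Y_s]_h,\dots,[Y_{s+h-1}]_h)$, over all $s$ such that $s..s+h-1$ lies in this
window. The {\em clustering cost} of a candidate $z'\in\Z$ is
\begin{equation}\label{eq:Q}
Q_h(z'):=\min_{q_1,\dots,q_r}\int_0^1W_h\bigl(\nu_h(t),q_{z'(t)}\bigr)\,dt,
\end{equation}
where the centers $q_j$ range over all distributions on the words of level $h$.

\begin{algorithm}[h]
\caption{Change-point estimation by successive elimination}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $\y\in\R^n$, spacing bound $\lambda$, number $r$ of
distributions, budget $\epsilon\ge0$
\STATE \textbf{1. Start from all candidates on the grid:} $\C_0\gets\Z_{H_n}$
\STATE \textbf{2. Discard the candidates that cost more than the budget:}
\FOR{$h=1..H_n$}
\STATE $\C_h\gets\{z'\in\C_{h-1}:\ Q_h(z')\le\epsilon+2^{-h}/\lambda\}$
\ENDFOR
\STATE \textbf{3. Select a last survivor:}
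\STATE \quad $\hat z\gets$ the first element, in a fixed order, of the last
nonempty $\C_h$
\STATE \textbf{return:} $\hat z$, $\hat\kappa:=\kappa(\hat z)$ and
$\hat\theta_k:=\theta_k(\hat z)$ for $k=1..\hat\kappa$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Every model $M$ satisfies $\epsilon^*(M)\ge\lambda\delta/2$. Let $\y$ be an
$\epsilon$-corruption of a sample from $M$, and run Algorithm~\ref{alg} on
$(\y,\lambda,r,\epsilon)$.
\begin{enumerate}
\item[(i)] If $\epsilon<\epsilon^*(M)$, then with probability one
$\hat\kappa=\kappa$ for all large $n$. There is $\gamma>0$, depending only on
$M,\lambda,\epsilon$, such that this remains true, with the same input
parameters, if $\y$ is merely an $(\epsilon+\gamma)$-corruption.
\item[(ii)] If $\epsilon<\lambda\delta/2$, then with probability one $\hat z$
and $z$ have the same sequence of labels, up to renaming, for all large $n$, and
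\[
\limsup_{n\to\infty}\sum_{k=1}^\kappa|\hat\theta_k-\theta_k|
\le\frac{2\epsilon}{\delta}.
\]
\end{enumerate}
\end{thm}

The threshold in (i) is exact for each individual model.

\begin{thm}\label{thm:sharp}
Let $M$ be a model and let $\epsilon>\epsilon^*(M)$. There are a model $M'$ with
$\kappa'\ne\kappa$ change-points and a $\y$ that is an $\epsilon$-corruption
both of a sample from $M$ and of a sample from $M'$. In particular, no estimator
counts consistently under both models.

If $\lambda_{\min}\ge3\lambda$, then $\epsilon^*(M)=\lambda\delta/2$. In this
case the conclusion also holds for $\epsilon=\lambda\delta/2$, with $M'$ having
the same process distributions as $M$.
\end{thm}

The last theorem concerns the input $\epsilon$ and the constant in (ii).

\begin{thm}\label{thm:lower}
Let $r=2$ and $\lambda=1/4$. Consider only sequences over $\{0,1,2\}$ and
samples with independent segments.
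\begin{enumerate}
\item[(i)] Suppose that an estimator satisfies $\P(\hat\kappa=\kappa)\to1$ on
uncorrupted samples from every model. Then for every $\epsilon>0$ it fails to do
so on some $\epsilon$-corruption of a sample from a model with $\delta\ge1/3$.
\item[(ii)] Let $0<C<2$. For all sufficiently small $\epsilon>0$, no estimator
satisfies $\P(|\hat\theta_1-\theta_1|\le C\epsilon/\delta)\to1$ on all
$\epsilon$-corruptions of samples from all models with $\kappa=1$ and
$\epsilon<\lambda\delta/2$. This holds even if the estimator is given $\epsilon$
and $\kappa$.
\end{enumerate}
\end{thm}

Before turning to the proofs we explain why the algorithm works. Rewriting a
fraction of a window moves its empirical distribution by about that fraction at
most, when measured by $W_h$. This holds at every level $h$, so the same budget
$\epsilon$ can be used in all rounds. Consequently, for large $n$ a candidate
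close to the true segmentation survives any fixed number of rounds.

Conversely, a survivor of a fixed round $h$ is within about $2\epsilon$ of the
true model at level $h$. If $h$ is large, level-$h$ distances are close to
$\db$-distances, so the survivor describes a model within about $2\epsilon$ of
the truth in the sense of $D$. Below the breakdown point such a model has the
right number of changes. We do not know which round achieves this, and the later
rounds may be dominated by noise. This does no harm, since the later rounds only
choose among the candidates that remain.

\medskip\noindent\textbf{Remark 2 (Computational Complexity)}
Round $h$ takes one pass over $\y$ to count words. It then takes one linear
program per candidate, of a size that depends only on $h$ and $r$. For fixed $r$
and $\lambda$, and for all sufficiently slowly growing $H_n$, the total is
therefore $O(nH_n)$ arithmetic operations. The bound given by \citet{KR13} for
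CluBChaPo is $O(n^2\operatorname{polylog}n)$. On the other hand, the number of
our candidates is exponential in $1/\lambda$, and we do not claim that the
exhaustive search is practical.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The proof uses four lemmas. Fix a model $M=(z,\rho_1,\dots,\rho_r)$. The first
lemma bounds the distance from the data to the truth,
\[
e_h:=\int_0^1W_h\bigl(\nu_h(t),\rho_{z(t)}\bigr)\,dt .
\]

\begin{lem}\label{lem:data}
If $\y$ is an $\epsilon'$-corruption of a sample from $M$, then with probability
one $\limsup_{n\to\infty}e_h\le\epsilon'+\kappa2^{-h}$ for every $h$.
\end{lem}

\begin{proof}
Fix $h$. At most $\kappa$ of the $2^h$ intervals have a change-point in their
interior, and each of these contributes at most $2^{-h}$ to $e_h$. Let $I$ be
any other interval. It lies in a segment $(\theta_{k-1},\theta_k]$; put
$\rho:=\rho_{z(\theta_k)}$. Its window has length $L=n2^{-h}+O(1)$, and in $\x$
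this window is filled by consecutive terms of $S^{(k)}_{1..n}$.

For a word $w$ of level $h$, let $N_w(s)$ count the positions $t\le s$ at which
$w$ starts in the quantized process $S^{(k)}$. By the ergodic theorem,
$N_w(s)=s[\rho]_h(w)+o(s)$ almost surely. Therefore
\[
\max_{0\le s\le n}\bigl|N_w(s)-s[\rho]_h(w)\bigr|=o(n).
\]
The number of occurrences of $w$ in the window is a difference of two such
counts. There are finitely many words, so the empirical distribution
$\nu^\circ_I$ of the window, computed from $\x$, satisfies
$W_h(\nu_I^\circ,\rho)\to0$.

Suppose that $n_I$ terms of the window are altered. Couple the words of $\x$ and
$\y$ by choosing the same uniformly random starting position in both. An altered
term belongs to at most $h$ words and adds at most $1/h$ to the cost of each.
Thus $W_h(\nu_h(t),\nu^\circ_I)\le n_I/(L-h+1)$ for $t\in I$. It follows that
$I$ contributes at most $n_I/n+o(1)$ to $e_h$. Summing over $I$ proves the
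lemma.
\end{proof}

The centers in \eqref{eq:Q} are arbitrary distributions on words. The next lemma
shows that in the limit they can be replaced by stationary ergodic processes.

\begin{lem}\label{lem:bary}
Let $m_1,\dots,m_r\ge0$ and $B_h:=\min_q\sum_im_iW_h(\rho_i,q)$. Then
\[
\lim_{h\to\infty}B_h=\min_{\sigma\in\Erg}\sum_{i=1}^rm_i\,\db(\rho_i,\sigma),
\]
and the minimum on the right is attained.
\end{lem}

\begin{proof}
By \eqref{eq:Wd}, $B_h\le\sum_im_i\db(\rho_i,\sigma)$ for all $h$ and all
$\sigma\in\Erg$. So it suffices to find $\sigma\in\Erg$ with
$\sum_im_i\db(\rho_i,\sigma)\le B:=\liminf_hB_h$. For an $r$-tuple of symbols
from any alphabet define
\[
f(x^1,\dots,x^r):=\min_{j=1..r}\sum_{i=1}^rm_i\I\{x^i\ne x^j\}.
\]
Every symbol $a$, whether or not it is one of the $x^i$, satisfies
\begin{equation}\label{eq:plur}
\sum_im_i\I\{x^i\ne a\}\ge f(x^1,\dots,x^r).
\end{equation}

\textbf{1.} Let $q$ attain $B_h$ and draw a word $w^0\sim q$. Given $w^0$, draw
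words $w^1,\dots,w^r$ so that each pair $(w^i,w^0)$ is an optimal coupling of
$[\rho_i]_h$ and $q$. Then draw $X^i_{1..h}$ from the $h$-dimensional marginal
of $\rho_i$, conditioned on its quantization being $w^i$. Each $X^i_{1..h}$ has
the $h$-dimensional marginal distribution of $\rho_i$, and by \eqref{eq:plur}
\[
\frac1h\sum_{s=1}^h\E f([X^1_s]_h,\dots,[X^r_s]_h)\le B_h.
\]
Concatenate independent copies of this block of $r$-tuples, and start at a
uniformly random position of the first copy. This gives a stationary
distribution $J_h$ on $(\R^r)^\N$ with
\begin{equation}\label{eq:Jh}
\E_{J_h}f([X^1_1]_h,\dots,[X^r_1]_h)\le B_h.
\end{equation}

\textbf{2.} Under $J_h$ every $X^i_t$ has the one-dimensional marginal of
$\rho_i$, so the family $(J_h)$ is tight. Pass to a subsequence along which
$B_h\to B$ and $J_h$ converges weakly, say to $J$. The limit is stationary.
Under $J_h$ the first $s$ terms lie in a single copy with probability at least
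$1-s/h$. Hence the distribution of $X^i_{1..s}$ is within $s/h$, in total
variation, of its distribution under $\rho_i$. Therefore $J$ is a joining of
$\rho_1,\dots,\rho_r$.

\textbf{3.} Put $m:=\sum_im_i$ and, for $L>0$ and $x\in\R^r$,
\[
f_L(x):=\min_j\sum_im_i\min\{1,L|x^i-x^j|\}.
\]
These functions are continuous and bounded by $m$, and they increase to $f$ as
$L\to\infty$. Two points of $[-h,h)$ in the same cell are within $2^{-h}$ of
each other. So \eqref{eq:Jh} gives
\[
\E_{J_h}f_L(X^1_1,\dots,X^r_1)\le B_h+mL2^{-h}+m\sum_i\rho_i(X_1\notin[-h,h)).
\]
Letting $h\to\infty$ along the subsequence and then $L\to\infty$, we obtain
$\E_Jf(X^1_1,\dots,X^r_1)\le B$. Some ergodic component of $J$ is a joining that
satisfies the same inequality, so we may assume that $J$ is ergodic.

\textbf{4.} Let $j(t)$ be the least index attaining the minimum in
$f(X^1_t,\dots,X^r_t)$, and let $\sigma$ be the distribution of
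$(X_t^{j(t)})_{t\in\N}$ under $J$. This is a stationary coding of an ergodic
process, so $\sigma\in\Erg$. Moreover, $J$ induces a joining of $\sigma$ with
each $\rho_i$. Thus
\[
\sum_im_i\db(\rho_i,\sigma)\le\sum_im_iJ\bigl(X^i_1\ne X_1^{j(1)}\bigr)
=\E_Jf(X^1_1,\dots,X^r_1)\le B.\qedhere
\]
\end{proof}

For $z'\in\Z$ define
\begin{align*}
\Delta_h(z')&:=\min_{q_1,\dots,q_r}\int_0^1W_h(\rho_{z(t)},q_{z'(t)})\,dt,\\
\Delta(z')&:=\inf_{\sigma_1,\dots,\sigma_r\in\Erg}
\int_0^1\db(\rho_{z(t)},\sigma_{z'(t)})\,dt,
\end{align*}
where the $\sigma_j$ need not be distinct. Let $m_{ij}$ be the Lebesgue measure
of $\{t:z(t)=i,\ z'(t)=j\}$. Both problems separate over the labels of $z'$:
\begin{equation}\label{eq:sep}
\begin{aligned}
\Delta_h(z')&=\sum_j\min_q\sum_im_{ij}W_h(\rho_i,q),\\
\Delta(z')&=\sum_j\inf_{\sigma\in\Erg}\sum_im_{ij}\db(\rho_i,\sigma).
\end{aligned}
\end{equation}

\begin{lem}\label{lem:unif}
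We have $\Delta_h\to\Delta$ uniformly on $\Z$. If $\kappa(z')\ne\kappa(z)$, then
$\Delta(z')\ge2\epsilon^*(M)$.
\end{lem}

\begin{proof}
Pointwise convergence follows from \eqref{eq:sep} and Lemma~\ref{lem:bary}. All
the integrands take values in $[0,1]$, so $\Delta_h$ and $\Delta$ are
$1$-Lipschitz with respect to $|z'-z''|$. By \eqref{eq:net} the space $\Z$ is
totally bounded. Hence the convergence is uniform.

Now let $\kappa(z')\ne\kappa(z)$ and take any $\sigma_1,\dots,\sigma_r\in\Erg$.
Choose distinct reals $a_1,\dots,a_r$ with $\sigma_i(X_1=a_j)=0$ for all $i,j$.
For $\eta\in(0,1)$, the one-dimensional marginal of $\sigma_j^{\eta,a_j}$ has an
atom at $a_j$ and at no other $a_i$. These $r$ distributions are therefore
distinct, and together with $z'$ they form a model $M'$. By \eqref{eq:mark},
\[
2\epsilon^*(M)\le D(M,M')\le\int_0^1\db(\rho_{z(t)},\sigma_{z'(t)})\,dt+\eta.
\]
Let $\eta\to0$ and take the infimum over the $\sigma_j$.
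\end{proof}

The last lemma is where the knowledge of $r$ is used. It assumes no separation
between the centers of the candidate.

\begin{lem}\label{lem:geom}
Let $z'\in\Z$ and $\Delta(z')<\lambda\delta$. Then $\kappa(z')=\kappa(z)$, the
label sequences of $z$ and $z'$ agree up to renaming, and
\[
\sum_{k=1}^\kappa|\theta_k(z')-\theta_k(z)|\le\Delta(z')/\delta.
\]
\end{lem}

\begin{proof}
\textbf{1.} For each $j$ let $\phi(j)$ be an index $i$ that maximizes $m_{ij}$.
Put $a_j:=m_{\phi(j)j}$ and $b_j:=\sum_{i\ne\phi(j)}m_{ij}$. Take any
$\sigma\in\Erg$ and let $u:=\db(\rho_{\phi(j)},\sigma)$. By the triangle
inequality,
\[
\sum_im_{ij}\db(\rho_i,\sigma)\ge a_ju+b_j\max\{\delta-u,0\}
\ge\delta\min\{a_j,b_j\}.
\]
With \eqref{eq:sep} this yields
\begin{equation}\label{eq:minab}
\sum_j\min\{a_j,b_j\}\le\Delta(z')/\delta<\lambda.
\end{equation}

\textbf{2.} We claim that every $i\in1..r$ equals $\phi(j)$ for some $j$ with
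$b_j\le a_j$. Suppose that this fails for some $i$. If $b_j\le a_j$, then
$i\ne\phi(j)$, and so $m_{ij}\le b_j$. If $b_j>a_j$, we use $m_{ij}\le a_j$. In
both cases $m_{ij}\le\min\{a_j,b_j\}$, so $\sum_jm_{ij}<\lambda$ by
\eqref{eq:minab}. This is impossible, since the label $i$ occupies at least one
segment of $z$.

There are only $r$ indices $j$. The claim thus forces $\phi$ to be a permutation
and $b_j\le a_j$ to hold for all $j$. So $z'':=\phi\circ z'$ belongs to $\Z$,
has the same change-points as $z'$, and satisfies
\begin{equation}\label{eq:close}
|z-z''|=\sum_jb_j\le\Delta(z')/\delta<\lambda.
\end{equation}

\textbf{3.} By \eqref{eq:close}, the $k$th segment of $z$ contains a point $t_k$
with $z''(t_k)=z(t_k)$. Consecutive points $t_k$ have different labels, so $z''$
has a change between each two of them. Hence $\kappa(z'')\ge\kappa(z)$.
Exchanging the roles of $z$ and $z''$ gives equality. It follows that $t_k$ lies
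in the $k$th segment of $z''$, so the two label sequences coincide.

Between $t_k$ and $t_{k+1}$ each of the two functions changes exactly once, and
they change between the same two labels. There they differ on a set of measure
$|\theta_k(z'')-\theta_k(z)|$. Summing over $k$ and using \eqref{eq:close}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $M'$ is a model with $\kappa(z')\ne\kappa(z)$, then
$D(M,M')\ge\Delta(z')\ge\lambda\delta$ by Lemma~\ref{lem:geom}. Therefore
$\epsilon^*(M)\ge\lambda\delta/2$. Put
\[
\tau_h:=\sup_{z'\in\Z}|\Delta(z')-\Delta_h(z')|+2^{1-h}/\lambda.
\]
By Lemma~\ref{lem:unif}, $\tau_h\to0$. Fix $h$ and suppose that $\y$ is an
$(\epsilon+2^{-h-1})$-corruption; every $\epsilon$-corruption is one. We show
that with probability one
\begin{equation}\label{eq:key}
\Delta(\hat z)\le2\epsilon+\tau_h\quad\text{for all large }n.
\end{equation}

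By Lemma~\ref{lem:data} and the bound $\kappa+1\le1/\lambda$, almost surely
\begin{equation}\label{eq:pass}
\limsup_{n\to\infty}e_g\le\epsilon+2^{-h-1}+\kappa2^{-g}
<\epsilon+2^{-g}/\lambda,\qquad g=1..h.
\end{equation}
Use \eqref{eq:net} to choose $z_n\in\Z_{H_n}$ with $|z_n-z|\to0$. Taking
$q_i=[\rho_i]_g$ in \eqref{eq:Q} gives $Q_g(z_n)\le e_g+|z_n-z|$. By
\eqref{eq:pass}, for all large $n$ we thus have $H_n\ge h$ and $z_n\in\C_h$. The
sets $\C_g$ are nested and $\C_h$ is nonempty, so $\hat z\in\C_h$. The triangle
inequality for $W_h$ and \eqref{eq:pass} now give, for all large $n$,
\[
\Delta_h(\hat z)\le e_h+Q_h(\hat z)\le2\epsilon+2^{1-h}/\lambda.
\]
This proves \eqref{eq:key}.

For (i), choose $h$ with $2\epsilon+\tau_h<2\epsilon^*(M)$ and let
$\gamma:=2^{-h-1}$. By \eqref{eq:key} and Lemma~\ref{lem:unif}, almost surely
$\hat\kappa=\kappa$ for all large $n$.

For (ii), all large $h$ satisfy $2\epsilon+\tau_h<\lambda\delta$. For each such
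$h$, \eqref{eq:key} and Lemma~\ref{lem:geom} show that almost surely, for all
large $n$, the label sequences agree up to renaming and
$\sum_k|\hat\theta_k-\theta_k|\le(2\epsilon+\tau_h)/\delta$. Letting
$h\to\infty$ finishes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:lower}}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We first show that any two models with $D(M,M')\le2\epsilon$ have samples with a
common $\epsilon$-corruption. The change-points of $z$ and $z'$ together cut
$(0,1]$ into finitely many intervals. Each interval lies in one segment of $z$
and in one segment of $z'$. We attach to every segment of either model a process
with the distribution prescribed by that model. We do this so that, for each
interval, the two processes that cover it form an ergodic joining attaining
$\db$.

To see that this is possible, go through the intervals from left to right. At
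each step at least one of the two covering segments has no process yet. If
neither has one, draw the pair from an optimal ergodic joining. Otherwise draw
the missing process from its conditional distribution under such a joining,
given the process that is already there.

Let $X_t$ and $X'_t$ be the $t$th terms of the processes attached to the
segments of $z$ and $z'$ that contain $t/n$. These sequences are samples from
$M$ and $M'$. The ergodic theorem, applied to the joining of each interval,
gives
\[
\frac1n\,\#\{t\le n:X_t\ne X'_t\}\to D(M,M')\quad\text{almost surely}.
\]
Let $Y_t$ be the common value where the samples agree. At the remaining
positions take $Y_t$ alternately from $\x$ and from $\x'$. Then $\y$ is an
$\epsilon$-corruption of both. The first assertion now follows from the
definition of $\epsilon^*(M)$.

Suppose that $\lambda_{\min}\ge3\lambda$. Choose $i,j$ with
$\db(\rho_i,\rho_j)=\delta$, take a segment with label $i$, and give its central
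subinterval of length $\lambda$ the label $j$. This yields a model $M'$ with the
same distributions, with $\kappa+2$ change-points, and with
$D(M,M')=\lambda\delta$. Together with Theorem~\ref{thm:main} and the
construction above, this proves the remaining assertions.
\end{proof}

The segments in this construction may be dependent, as is allowed by
\citet{KR13}. If the distributions in both models are i.i.d., the construction
can be carried out independently at each time with maximal couplings. Thus the
threshold $\lambda\delta/2$ is already sharp for independent observations.

Theorem~\ref{thm:lower} needs one more lemma. Let $\mathcal K$ be the compact
metrizable space of stationary distributions on $\{0,1\}^\N$ with the weak
topology. A distribution is {\em periodic} if it is uniform on the shifts of one
periodic sequence; such a distribution is ergodic.

\begin{prop}[\citealp{P61}]\label{prop:P}
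The periodic distributions are dense in $\mathcal K$, and the ergodic ones form
a dense $G_\delta$ subset of $\mathcal K$.
\end{prop}

A {\em positive chain} is a stationary binary Markov chain of finite order whose
transition probabilities are all positive. Positive chains are mixing. They are
also dense in $\mathcal K$: mix a given distribution with a small amount of the
uniform i.i.d.\ distribution, and take the chain of order $\ell$ with the same
$(\ell+1)$-dimensional marginal. If $\alpha$ is a positive chain of order $\ell$
with transition probabilities at least $p$, then all binary strings $u,v$
satisfy
\begin{equation}\label{eq:dom}
\alpha(u)\alpha(v)\le p^{-\ell}\alpha(uv).
\end{equation}
Indeed, given $u$, the first $\ell$ symbols of $v$ (or all of them, if $v$ is
shorter) have probability at least $p^\ell$. The conditional probability of the
remaining symbols does not depend on $u$ and is at least $\alpha(v)$.

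Let $\U:=\{\mu\in\mathcal K:1/3<\mu(X_1=1)<2/3\}$. Call a pair $(\alpha,\beta)$
{\em admissible} if $\alpha\in\U$ is a positive chain and $\beta\in\U$ is
periodic. For such a pair,
\begin{equation}\label{eq:far}
\db(\alpha,\beta)\ge1/3.
\end{equation}
To see this, let $a$ and $b$ be the means of $\alpha$ and $\beta$. The chain
$\alpha$ is ergodic under every power of the shift. So almost every path of
$\alpha$ disagrees with each of the finitely many paths of $\beta$ with
frequency $a(1-b)+(1-a)b\ge1/3$. By stationarity and bounded convergence, this
frequency equals $\P(X_1\ne X_1')$ under any joining.

Given an admissible pair and $j\in1..n$, let $V$ consist of $n$ terms from
$\alpha$. Let $U^{(j)}$ consist of $j$ terms from $\alpha$ followed by $n-j$
terms from $\beta$. The three blocks are independent. The lemma says that a
single ergodic process can imitate such sequences at infinitely many sample
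sizes.

\begin{lem}\label{lem:imit}
Let $g_n:\{0,1\}^n\times\{0,1\}^n\to[0,1]$ and $c>0$. Suppose that for every
admissible pair
\begin{equation}\label{eq:hyp}
\liminf_{n\to\infty}\frac1n\sum_{j=1}^n\E g_n(V,U^{(j)})\ge c.
\end{equation}
For $\mu\in\mathcal K$ let $G_n(\mu)$ be the expectation of $g_n$ at two
independent sequences of length $n$ drawn from $\mu$. Then there is an ergodic
$\rho\in\mathcal K$ such that $G_n(\rho)>c/32$ for infinitely many $n$.
\end{lem}

\begin{proof}
Each $G_n$ is continuous, so the sets
\[
\U_N:=\{\mu\in\U:G_n(\mu)>c/32\text{ for some }n\ge N\}
\]
are open. We show that they are dense in $\U$. Every nonempty open subset of
$\U$ contains a nonempty convex open set $\mathcal V$. By density, $\mathcal V$
contains both members of some admissible pair $(\alpha,\beta)$.

Concatenate independent blocks of length $2n$, drawn alternately from $\alpha$
and $\beta$, and start at a position chosen uniformly from $1..4n$. The
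resulting distribution $\mu_n$ is stationary, and
$\mu_n\to(\alpha+\beta)/2\in\mathcal V$. If the starting position is at most
$n$, which has probability $1/4$, the first $n$ terms are distributed as $V$. If
it is $2n-j+1$, which has probability $1/(4n)$, they are distributed as
$U^{(j)}$. Hence
\[
G_n(\mu_n)\ge\frac1{16n}\sum_{j=1}^n\E g_n(V,U^{(j)}).
\]
By \eqref{eq:hyp}, $\mu_n\in\mathcal V\cap\U_N$ for all large $n$. This proves
density. By Proposition~\ref{prop:P} and the Baire category theorem,
$\bigcap_N\U_N$ contains an ergodic distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All marks below use the symbol $2$ and are placed independently. We write
$\rho^\eta$ for $\rho^{\eta,2}$. By \eqref{eq:mark},
$\db(\rho,\rho^\eta)=\eta$ for every binary ergodic $\rho$.

\textbf{(i)} Suppose that, for some $\epsilon>0$, the estimator is also
consistent in probability on all $\epsilon$-corruptions for models with
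$\delta\ge1/3$. Let $\eta:=\min\{\epsilon,1\}$. Given $v,u\in\{0,1\}^n$, form
$\y(v,u)$ by writing the first $\lfloor3n/4\rfloor$ terms of $u$, followed by
the first $n-\lfloor3n/4\rfloor$ terms of $v$. Mark each of the latter with
probability $\eta$. Let $g_n(v,u)$ be the probability that $\hat\kappa=2$ on
$\y(v,u)$.

Take an admissible pair and $\theta\in(1/4,1/2)$. For each $n$, the sequence
$\y(V,U^{(\lfloor n\theta\rfloor)})$ is distributed as an $\epsilon$-corruption
of a sample with independent segments from $\alpha,\beta,\alpha$ and with
change-points $\theta$ and $3/4$. By \eqref{eq:far} this model has
$\delta\ge1/3$. Therefore $\E g_n(V,U^{(\lfloor n\theta\rfloor)})\to1$. Each
value of $\lfloor n\theta\rfloor$ is taken on a set of $\theta$ of measure at
most $1/n$. Integrating over $\theta$ and using Fatou's lemma, we obtain
\eqref{eq:hyp} with $c=1/4$.

Let $\rho$ be given by Lemma~\ref{lem:imit}. If $v$ and $u$ are drawn
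independently from $\rho$, then $\y(v,u)$ is distributed as an uncorrupted
sample with two independent segments, from $\rho$ and $\rho^\eta$. So
$\kappa=1$, while $\P(\hat\kappa=2)>1/128$ for infinitely many $n$. This is a
contradiction.

\textbf{(ii)} Let $\epsilon>0$ be so small that
\begin{equation}\label{eq:small}
\eta:=16\epsilon\le\frac1{12}\qquad\text{and}\qquad
\frac14+\frac C{16}<\frac38-9\epsilon,
\end{equation}
and suppose that an estimator with the stated property exists. Now form
$\y(v,u)$ from the first $\lfloor n/4\rfloor$ terms of $v$, followed by the
first $n-\lfloor n/4\rfloor$ terms of $u$. Mark position $t$ with probability
\[
0\ \text{ if }\ \frac tn\le\frac14,\qquad
\frac\eta2\ \text{ if }\ \frac14<\frac tn\le\frac38,\qquad
\eta\ \text{ if }\ \frac tn>\frac38.
\]
Let $g_n(v,u)$ be the probability that $\hat\theta_1\ge3/8-9\epsilon$ on
$\y(v,u)$.

For $\theta\in[1/4,3/8]$, compare this marking with the one that has probability
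$0$ for $t/n\le\theta$ and probability $\eta$ for $t/n>\theta$. Generate both
from one sequence of independent uniform variables. They then differ with
probability $\eta/2$ at each position with $1/4<t/n\le3/8$, and nowhere else. By
the law of large numbers, almost surely
\begin{equation}\label{eq:budget}
\text{the two markings differ at }(\epsilon+o(1))n\text{ positions.}
\end{equation}

Take an admissible pair and $\theta\in(3/8-\epsilon,3/8)$, and put
$j:=\lfloor n\theta\rfloor-\lfloor n/4\rfloor$. Before marking, $\y(V,U^{(j)})$
consists of two independent blocks from $\alpha$, of total length
$\lfloor n\theta\rfloor$, followed by an independent block from $\beta$. Define
$\tilde\y$ in the same way, but with a single block from $\alpha$ in place of
the first two. By \eqref{eq:budget}, $\tilde\y$ can be realized as an
$\epsilon$-corruption of a sample with independent segments from $\alpha$ and
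$\beta^\eta$ and with change-point $\theta$. By \eqref{eq:mark} and
\eqref{eq:far}, this model has $\delta\ge1/3-\eta\ge1/4$. Hence
$\epsilon<\lambda\delta/2$ and $C\epsilon/\delta\le8\epsilon$.

It follows that on $\tilde\y$ the event $\hat\theta_1<3/8-9\epsilon$ has
probability tending to $0$. By \eqref{eq:dom}, its probability on
$\y(V,U^{(j)})$ is at most $p^{-\ell}$ times as large. So
$\E g_n(V,U^{(j)})\to1$. Integrating over $\theta$ as in (i) gives
\eqref{eq:hyp} with $c=\epsilon$.

Let $\rho$ be given by Lemma~\ref{lem:imit}, and draw $v$ and $u$ independently
from $\rho$. By \eqref{eq:budget} with $\theta=1/4$, the sequence $\y(v,u)$ can
be realized as an $\epsilon$-corruption of a sample with independent segments
from $\rho$ and $\rho^\eta$ and with change-point $1/4$. This model has
$\delta=\eta=16\epsilon$, so $\epsilon<\lambda\delta/2$ and
$C\epsilon/\delta=C/16$. The assumed guarantee gives
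$\P(\hat\theta_1\le1/4+C/16)\to1$. By \eqref{eq:small} this implies
$G_n(\rho)\to0$, contrary to the choice of $\rho$.
\end{proof}

\section{Discussion}\label{sec:disc}
Given $r$, $\lambda$ and the corruption budget, the number of change-points of a
piecewise stationary ergodic sequence can be estimated at every corruption level
below the one at which it stops being identifiable. The threshold is expressed
in the Ornstein distance, and it is reached although that distance cannot be
estimated. As in the uncorrupted case, the guarantees are asymptotic, and the
sample size from which they apply depends on the unknown distributions.

We leave three questions open. The first is whether the exact threshold can be
reached in time polynomial in $1/\lambda$ and $r$. The second concerns
independent segments. The bound $\lambda\delta/2$ remains sharp for them in the
worst case, but the proof of Theorem~\ref{thm:sharp} uses dependence in general,
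so independence might raise the threshold of some individual models. The third
is to find the threshold for an adversary who may also insert and delete
observations.

\end{document}
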